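# Quantile Gaps and Noise Thresholds for the Sparse Lasso Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Thresholded Lasso procedures need a level that coefficients fitted to pure noise do not reach. For a path stopped at $k$ active variables, Fu and Fan (2014) obtain a level of order $\sqrt{k(\log p)/n}$. We study how far it can be lowered for i.i.d. errors with mean zero and finite variance. For one sub-Gaussian law its order cannot be lowered, even on nearly orthogonal designs. The cause is the spacing of the error quantiles. On every design with sparse singular values bounded above and below, we bound the $L_2$-norm of the stopped path by an explicit function of the quantile gaps that does not involve $p$. For laws that are symmetric or bounded below, an orthogonal design attains this bound up to constant factors in the bound and in $n$. For such laws, a threshold $t/\sqrt n$ with $t$ free of $n$ and $p$ exists at every significance level if and only if the gaps are bounded. When sparse singular values are bounded only from below, the worst-case threshold for log-concave errors has order $k/\sqrt n$.

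**Keywords:** Convex concentration; High dimension; Lasso path; Lower bound; Robust spark; Threshold

## 1 Introduction

The Lasso (Tibshirani, 1996) often selects noise variables, and thresholding is a common remedy. Stable adaptive model selection (SAMS), proposed by Fu and Fan (2014), builds the threshold into the solution path. It recruits the first variable whose coefficient reaches $\tau$, so that $\tau$ serves as a critical value. Their Theorem 1 shows that, on pure noise, a path with at most $k$ active variables stays below a level of order $\sqrt{k(\log p)/n}$. It is natural to ask whether the factor $\log p$ is needed once the size of the model has already been capped.

General bounds for the Lasso usually carry this factor. Bickel et al. (2009) obtain it under a restricted eigenvalue condition, and van de Geer et al. (2011) obtain it for the thresholded Lasso. Lounici (2008) removes the sparsity factor from the sup-norm bound under mutual coherence, but keeps $\log p$. Chen et al. (2026) give sup-norm lower bounds when the signal and noise may depend on a random design. Bellec (2025) ties the estimation error to the size of the active set when design and errors are Gaussian and $p$ is proportional to $n$.

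For Gaussian errors, more is known on fixed designs. The degrees of freedom formula of Zou et al. (2007) and Tibshirani and Taylor (2012) implies $E\|\mathbf X\widehat{\boldsymbol\beta}\|_2^2\le\sigma^2E\|\widehat{\boldsymbol\beta}\|_0$ under the null, at any fixed penalty. Bellec and Tsybakov (2017) show that the prediction error concentrates. These are the closest results to ours. They rest on Stein's identity and Gaussian concentration, and do not say which other error laws behave in the same way.

We answer this question for laws that are symmetric or bounded below. What matters is how far an error quantile moves when its tail probability is halved. Exponential errors have bounded gaps, and their critical value is free of the dimension. Some sub-Gaussian errors have unbounded gaps, and we give one for which the order in Fu and Fan (2014) is exact. Under two-sided bounds on sparse singular values, the gaps determine the worst-case $L_2$-norm of the path, including for heavy tails.

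Our arguments share ideas with earlier work. Bounded gaps are the condition that Bobkov and Götze (1999) found for the convex Poincaré inequality on the line. Like Chatterjee (2014), we locate an optimizer through concentration of optimal values. The new step is to perturb the penalty by random signs and optimize over sparse vectors only, which avoids a union bound over variables. Our examples use one column that is correlated with many others, a device familiar from Zhao and Yu (2006).

Section 2 sets up the problem, Section 3 states the results, and Section 4 evaluates them for particular laws. Proofs are in the appendix.

## 2 Noise thresholds for the stopped path

Consider the model $\mathbf y=\mathbf X\boldsymbol\beta_0+\boldsymbol\varepsilon$, where $\mathbf X$ is a fixed $n\times p$ matrix with columns of $L_2$-norm $\sqrt n$. The errors are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. The Lasso minimizes
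$$\frac1{2n}\|\mathbf y-\mathbf X\boldsymbol\beta\|_2^2+\lambda\|\boldsymbol\beta\|_1. \tag{1}$$

### 2.1 The stopped path

Fix $1\le k\le n$. Call $\lambda>0$ *admissible* if (1) has a $k$-sparse minimizer at every penalty $\lambda'\ge\lambda$. Under Condition 1 below there is at most one $k$-sparse minimizer $\widehat{\boldsymbol\beta}^\lambda$. Define
$$T_2=\sqrt n\sup_{\lambda\text{ admissible}}\|\widehat{\boldsymbol\beta}^\lambda\|_2,\qquad T_\infty=\sqrt n\sup_{\lambda\text{ admissible}}\|\widehat{\boldsymbol\beta}^\lambda\|_\infty .$$
Both statistics always refer to the null model $\boldsymbol\beta_0=\mathbf 0$. We have $T_\infty\le T_2$, and no coefficient reaches $\tau$ when $\sqrt n\,\tau>T_\infty$.

### 2.2 Quantile gaps and an example

Let $Q(v)$ be the $v$-quantile of the error law, taking the midpoint when it is not unique. For integers $j\ge0$, put $v_j=1-2^{-j-1}$, $v_{-j}=2^{-j-1}$ and $q_{\pm j}=Q(v_{\pm j})$. The *quantile gaps* are
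$$d_j=\max\{q_{j+1}-q_j,\ q_{-j}-q_{-j-1}\},\qquad j\ge0 .$$
Our bounds are stated in terms of
$$D_{n,k}^2=\max_{1\le m\le n}\ \sum_{j\ge0:\ 1\le m2^{-j}\le k}m2^{-j}d_j^2. \tag{2}$$

To see where (2) comes from, take $m$ columns proportional to coordinate vectors. The Lasso then soft-thresholds $m$ errors, and the path stops at the $(k+1)$st largest magnitude. Each coefficient is an overshoot above that level. About $m2^{-j}$ errors lie beyond the $j$th gap, and each gains about $d_j$ by crossing it.

## 3 Theoretical properties

We use one condition on the design.

**Condition 1.** *There are $0<c\le1\le\phi$ such that $c\|\mathbf a\|_2\le n^{-1/2}\|\mathbf X\mathbf a\|_2\le\phi\|\mathbf a\|_2$ for all $2k$-sparse $\mathbf a$.*

The left inequality says that the robust spark $\kappa_c$ of Fan and Lv (2013) exceeds $2k$. The right inequality always holds with $\phi=\sqrt{2k}$.

**Theorem 1.** *Assume Condition 1 and let $\alpha\in(0,1)$. There is an integer $C$, depending only on $\alpha$ and $c$, such that with probability at least $1-\alpha$,*
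$$T_2\le C\phi^2\big(\sigma\sqrt k+D_{Cn,k}\big).$$

The number of predictors does not appear, and no moment beyond the second is needed. In return, we assume i.i.d. errors, control $2k$ columns rather than $k$, and work at a fixed level $\alpha$.

The main step is a stability result that holds for every signal.

**Proposition 1.** *Assume Condition 1, and fix any $\boldsymbol\beta_0$, $\lambda>0$ and $\alpha\in(0,1)$. There is a nonrandom vector $\bar{\boldsymbol\beta}$ such that, with probability at least $1-\alpha$, either (1) has no $k$-sparse minimizer or*
$$\sqrt n\,\|\widehat{\boldsymbol\beta}^\lambda-\bar{\boldsymbol\beta}\|_2\le C\phi\big(\sigma\sqrt k+D_{Cn,k}\big).$$
*The integer $C$ depends only on $\alpha$ and $c$.*

We next give lower bounds. The first matches Theorem 1 for bounded $\phi$, apart from constants and the change from $Cn$ to $n$. The second collects many overshoots in a single coefficient.

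**Theorem 2.** *(a) Suppose the error law is symmetric or bounded below. There is $a>0$, depending only on the law, such that for all $n\ge k$ some orthogonal design with $n$ rows satisfies*
$$P\big(T_2\ge a(\sigma\sqrt k+D_{n,k})\big)\ge a .$$

*(b) Suppose $\varepsilon_i\ge-B$. Let $0<\eta\le1/10$, and let $j\ge0$ satisfy $q_j\ge2B$. There is a design with $n=p=2^jk+1$ that satisfies Condition 1 with $c^2=1-2\eta$ and $\phi^2=1+2\eta$, for which*
$$T_\infty\ge\frac{\eta\sqrt k}{8}(q_{j+1}-q_j)-3q_j$$
*with probability at least $1-2^{-j-1}-18/k$.*

To apply part (b), let $\xi$ take values in $\{0,2,4,8,\dots\}$ with
$$P(\xi\ge2^l)=3\cdot2^{-4^l-3},\qquad l\ge1. \tag{3}$$
The law of $\xi-E\xi$ is sub-Gaussian. It therefore satisfies the error condition of Fu and Fan (2014, Condition 2) on every design.

**Corollary 1.** *Let the errors have the law of $\xi-E\xi$. For $0<\eta\le1/10$ and $k\ge(48/\eta)^2$, there are designs as in Theorem 2(b), with $n=p$ arbitrarily large, for which*
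$$P\big(T_\infty\ge\eta\sqrt{k\log p}\,/50\big)\ge1-19/k .$$

Thus the cap of order $n\tau^2/\log p$ on the model size in their Theorem 1 cannot be raised by more than a constant factor under its assumptions. Like the key inequality (8) of that paper, this statement concerns the Lasso path. The least squares step of SAMS may still remove the variable afterwards.

The next corollary says when the dimension can be removed from the threshold.

**Corollary 2.** *For an error law that is symmetric or bounded below, the following are equivalent.*

1. *$\sup_jd_j<\infty$.*
2. *For every $k$, $c$ and $\alpha$ there is a finite $t$ such that $P(T_\infty>t)\le\alpha$ for all $n$, all $p$ and all designs with $\kappa_c>2k$.*
3. *Statement 2 holds for $k=1$ and orthogonal designs.*

With bounded gaps, Theorem 1 gives order $\sqrt k$ for bounded $\phi$, and order $k^{3/2}$ under the robust spark alone. Our last theorem sharpens the latter for two classes of errors. It also shows that $\phi$ cannot be dropped in general.

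**Theorem 3.** *In (a) and (b), assume Condition 1 and let $C$ depend only on $\alpha$ and $c$.*

*(a) If $|\varepsilon_i|\le M$, then $P(T_2\le CM\sqrt k)\ge1-\alpha$, whatever $\phi$ is.*

*(b) If the errors have a log-concave density, then $P(T_2\le C\sigma\phi\sqrt k)\ge1-\alpha$.*

*(c) Let the errors be centered standard exponentials. For $2\le\phi\le\sqrt k$ there is a design satisfying Condition 1 with this $\phi$ and $c=1/\sqrt2$, such that $P(T_\infty\ge\phi\sqrt k/1000)\to1$ as $k\to\infty$, uniformly in $\phi$.*

With only the robust spark assumed and $c\le1/\sqrt2$, the worst-case critical value over log-concave errors therefore has order $\sigma k/\sqrt n$.

## 4 Examples

Table 1 evaluates (2) for several centered laws. In each row $D_{Cn,k}$ and $D_{n,k}$ give the same order. By Theorems 1 and 2(a), the last column is the exact worst-case order of the upper quantiles of $T_2$, for fixed $c$ and $\phi$ and arbitrary $p$.

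| Error law | Order of $d_j$ | Order of $\sigma\sqrt k+D_{n,k}$ |
|---|---|---|
| Bounded, log-concave or Poisson | $O(1)$ | $\sqrt k$ |
| Sub-Gaussian law (3) | $\sqrt j$ at $j=4,16,64,\dots$, otherwise $0$ | $\sqrt{k\log(2n/k)}$ |
| Weibull with shape $\gamma<1$ | $(j+1)^{1/\gamma-1}$ | $\sqrt k\,\{\log(2n/k)\}^{1/\gamma-1}$ |
| Student $t_\nu$ or Pareto, index $\nu>2$ | $2^{j/\nu}$ | $\sqrt k\,(n/k)^{1/\nu}$ |

*Table 1: Worst-case size of the stopped path on pure noise.*

For the exponential law, the law (3) and the Pareto law, Theorem 2(b) shows that $T_\infty$ has the same worst-case order once $k$ and $n/k$ are large. For symmetric laws we have not determined the order of $T_\infty$ in $k$.

The lower inequality in Condition 1 cannot be omitted. Let the errors be random signs, and let the columns be all sign vectors, one from each opposite pair. The column equal to $\pm\boldsymbol\varepsilon$ solves (1) by itself at every penalty. Hence $T_\infty=\sqrt n$ already for $k=1$.

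## A Proofs of main results

Write $Z=\mathbf X/\sqrt n$, with unit columns $z_j$. Put $b=\sqrt n\boldsymbol\beta$ and rename $\sqrt n\lambda$ as $\lambda$. Norms are Euclidean unless marked. The Lasso minimizes
$$f(b;y)=\tfrac12\|Zb\|^2-y^TZb+\lambda\|b\|_1 .$$
The KKT conditions are $z_j^T(y-Zb)\in\lambda\,\partial|b_j|$. For a minimizer $b$ and any $a$, they give
$$f(a;y)-f(b;y)\ge\tfrac12\|Z(a-b)\|^2. \tag{4}$$

The fit $u=Zb$ is unique, and $y-u$ is the projection of $y$ onto $\{x:\|Z^Tx\|_\infty\le\lambda\}$ (Tibshirani and Taylor, 2012). Fits to two responses therefore satisfy
$$\|u-u'\|^2\le(u-u')^T(y-y'). \tag{5}$$
Also, $R_\lambda(y)=\|u\|$ is the distance from $y$ to that set. It is convex and 1-Lipschitz in $y$. It is continuous and nonincreasing in $\lambda$, and vanishes for large $\lambda$.

We represent the errors as $\varepsilon_i=Q(V_i)$ with $V_i$ independent and uniform on $(0,1)$. The following lemma is proved in Appendix B.

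**Lemma 1.** *One can write $\varepsilon=\bar\varepsilon+\zeta$, with $\bar\varepsilon$ bounded, so that the following hold for an absolute constant $C_0$.*

*(a) Every convex $L$-Lipschitz function $g$ satisfies $\operatorname{var}g(\bar\varepsilon)\le C_0L^2D_{n,k}^2/k$.*

*(b) For every integer $n'\ge n$ and every $x>0$, we have $P(\|\zeta\|>x)\le n/n'+C_0D_{n',k}^2/x^2$.*

### A.1 Proof of Proposition 1

The key is to show that a large ball of sparse solutions can be halved at little cost in probability.

Put $n'=\lceil4n/\alpha\rceil$ and $D=\sigma\sqrt k+D_{n',k}$. Constants $C_1,C_2,\dots$ depend only on $\alpha$ and $c$. By Lemma 1(b), $P(\|\zeta\|>C_1D)\le\alpha/2$. Let $G$ be the event that a $k$-sparse minimizer $b$ exists and $\|\zeta\|\le C_1D$. We may assume $P(G)>\alpha/2$, since otherwise the claim holds.

For a nonrandom $k$-sparse $v$ and $\rho\ge D$, let $G(v,\rho)=G\cap\{\|b-v\|\le\rho\}$. Primes denote an independent copy of the errors. We first prove
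$$E\big[\|b-b'\|^2;\ \text{both copies lie in }G(v,\rho)\big]\le C_2\phi D\rho. \tag{6}$$

Let $\mathcal B$ be the compact set of $k$-sparse vectors within $\rho$ of $v$. Write $\mu=\mathbf X\boldsymbol\beta_0$ and $t^2=\phi D\rho/k$. For $s\in\{-1,1\}^p$ define
$$\Psi(s,x)=\max_{a\in\mathcal B}\{-f(a;\mu+x)+t\,s^Ta\}-x^TZv .$$
As a function of $x$, this is a maximum of affine functions with slopes $Z(a-v)$. It is therefore convex and $\phi\rho$-Lipschitz. By Lemma 1(a), for every $s$,
$$E\{\Psi(s,\bar\varepsilon)-\Psi(s,\bar\varepsilon')\}^2\le2C_0\phi^2\rho^2D^2/k. \tag{7}$$

Fix an outcome in $G(v,\rho)$, and let $a$ attain the maximum in $\Psi(s,\bar\varepsilon)$. Since $b\in\mathcal B$ and $\mu+\bar\varepsilon=y-\zeta$, comparing $a$ with $b$ and using (4) gives
$$\tfrac12\|Z(a-b)\|^2\le t\,s^T(a-b)-\zeta^TZ(a-b)\le\Big(\frac{t\sqrt{2k}}c+C_1D\Big)\|Z(a-b)\| .$$
Here we used that $a-b$ is $2k$-sparse. As $D\le\sqrt{\phi D\rho}$, it follows that $\|a-b\|\le L:=C_3\sqrt{\phi D\rho}$ for every $s$.

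Put $H(s)=\Psi(s,\bar\varepsilon)-t\,s^Tb$. Flipping $s_j$ lowers $H$ by at most $2t|a_j-b_j|$. For uniformly random $s$, the Efron–Stein inequality thus gives $\operatorname{var}_sH\le2t^2L^2$.

For two outcomes in $G(v,\rho)$,
$$t\,s^T(b-b')=\Psi(s,\bar\varepsilon)-\Psi(s,\bar\varepsilon')-H(s)+H'(s).$$
Taking standard deviations over $s$ yields
$$\|b-b'\|\le t^{-1}\big[E_s\{\Psi(s,\bar\varepsilon)-\Psi(s,\bar\varepsilon')\}^2\big]^{1/2}+2\sqrt2\,L .$$
Squaring, integrating over the two outcomes and applying (7) proves (6).

Now suppose $P(G(v,\rho))\ge\alpha/4$. By (6), some value $v'$ of $b'$ satisfies $E[\|b-v'\|^2;G(v,\rho)]\le4C_2\phi D\rho/\alpha$. This $v'$ is $k$-sparse, and Markov's inequality gives
$$P\big(G(v,\rho)\setminus G(v',\rho/2)\big)\le\frac{16C_2\phi D}{\alpha\rho}. \tag{8}$$

Let $K=\max(1,128C_2/\alpha^2)$. Start from $v=0$ and $\rho=2^NK\phi D$, with $N$ so large that $P(G\setminus G(0,\rho))\le\alpha/8$. Halve the radius $N$ times. The losses in (8) sum to at most $16C_2/(\alpha K)\le\alpha/8$, so each successive event has probability at least $\alpha/4$, as the next step requires.

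The final center $v$ satisfies $P(G\setminus G(v,K\phi D))\le\alpha/4$. Adding $P(\|\zeta\|>C_1D)$ completes the proof. ∎

### A.2 Proof of Theorem 1

The next lemma passes from stability at each penalty to a bound on the whole path.

**Lemma 2.** *Assume Condition 1 and $\boldsymbol\beta_0=\mathbf 0$. Let $\rho,h>0$, and let $m(\lambda)$ be continuous with limit $0$ at infinity. Suppose that for every $\lambda>0$:*

*(i) for some nonrandom $v$, the probability of a $k$-sparse minimizer with $\|b-v\|>\rho$ is at most $\alpha$;*

*(ii) $P(|R_\lambda(\varepsilon)-m(\lambda)|>h)\le\alpha$.*

*Put $r_0=c^{-1}\sigma\sqrt{k/\alpha}+4\phi\rho$. Then $P(T_2\le(r_0+3h)/c)\ge1-3\alpha$.*

*Proof.* We first show that for each $\lambda$,
$$P(\text{a }k\text{-sparse minimizer exists and }R_\lambda>r_0)\le2\alpha. \tag{9}$$
Let $G$ be the event that a $k$-sparse minimizer exists and lies within $\rho$ of $v$. If $P(G)\le\alpha$, then (9) follows from (i).

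Otherwise fix any outcome in $G$, with minimizer $b'$ and support $A$. For this fixed set, $E\|Z_A^T\varepsilon\|^2\le\sigma^2k$. Hence some outcome in $G$ has $\|Z_A^T\varepsilon\|\le\sigma\sqrt{k/\alpha}$. Let $b$ be its minimizer, and let $w$ equal $b$ on $A$ and zero elsewhere. Both $\|b-w\|$ and $\|b'-w\|$ are at most $\|b-b'\|\le2\rho$.

The KKT conditions give $(Zw)^T(\varepsilon-Zb)=\lambda\|w\|_1\ge0$. Therefore
$$\|Zw\|^2\le\|w\|\,\|Z_A^T\varepsilon\|+\|Zw\|\,\|Z(b-w)\| .$$
Thus $\|Zw\|\le c^{-1}\sigma\sqrt{k/\alpha}+2\phi\rho$, and so $\|Zb'\|\le r_0$. The first outcome was arbitrary in $G$, which proves (9).

Suppose $m(\lambda_*)=r_0+2h$ for some $\lambda_*>0$. By (ii) and (9), with probability at least $1-3\alpha$ we have $r_0<R_{\lambda_*}\le r_0+3h$ and no $k$-sparse minimizer exists at $\lambda_*$. Every admissible $\lambda$ then exceeds $\lambda_*$, so $R_\lambda\le r_0+3h$.

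If there is no such $\lambda_*$, then $m<r_0+2h$ everywhere. The same bound follows from (ii) and monotonicity on letting $\lambda\downarrow0$. Finally, $\|b\|\le R_\lambda/c$ at admissible penalties. ∎

Take $m(\lambda)=ER_\lambda(\bar\varepsilon)$ and $D$ as in Section A.1. Since $|R_\lambda(\varepsilon)-R_\lambda(\bar\varepsilon)|\le\|\zeta\|$, Lemma 1 gives (ii) with $h=CD$. Section A.1 gives (i) with $\rho=C\phi D$. Lemma 2, applied at level $\alpha/3$, proves the theorem. ∎

### A.3 Proof of Theorem 2

**Part (a).** Let $Z$ have columns $e_1,\dots,e_m$, so that the Lasso soft-thresholds $\varepsilon_1,\dots,\varepsilon_m$. For $m=k$ we get $T_2^2=\sum_{i\le k}\varepsilon_i^2$. Choose $x>0$ with $P(|\varepsilon_1|\ge x)>0$ and apply the Paley–Zygmund inequality to the number of errors of magnitude at least $x$. This gives $T_2\ge a\sigma\sqrt k$ with probability at least $a$.

For a symmetric law put $j_1=0$. If instead $\varepsilon_i\ge-B$, let $j_1$ be the first $j\ge0$ with $q_j\ge B$, or $\infty$ if there is none. In both cases $q_{-j}\ge-q_j$ for $j\ge j_1$.

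In (2), replace $d_j$ by $\tilde d_j=(q_{j+1}-q_j)1\{j\ge j_1\}$, and call the result $\tilde D^2$. In the symmetric case nothing changes. In the other case each gap changes by at most a constant, so $D_{n,k}\le\tilde D+C\sqrt k$ with $C$ depending on the law. It remains to attain a multiple of $\tilde D$, which we may assume positive.

Let $m$ attain the maximum defining $\tilde D$. Let $\mathcal J$ be the indices $j\ge j_1$ in its sum, and put $j_0=\min\mathcal J$. The number $N$ of $V_1,\dots,V_m$ outside $[v_{-j_0},v_{j_0}]$ is binomial with mean $\nu=m2^{-j_0}\in[1,k]$.

A binomial median is at most the ceiling of the mean, so $P(N\le k)\ge1/2$. Also $P(N<\nu/4)\le1/e$: for $\nu\le4$ this event is $\{N=0\}$, and for $\nu>4$ the Chernoff bound is $e^{-9\nu/32}$. Hence $P(\nu/4\le N\le k)\ge1/8$.

Condition on such a value of $N$. Every $\lambda>q_{j_0}$ is then admissible. With $M_j=\#\{i\le m:V_i>v_{j+1}\}$,
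$$T_2^2\ge\sum_{i\le m}(\varepsilon_i-q_{j_0})_+^2\ge Y:=\sum_{j\in\mathcal J}\tilde d_j^{\,2}M_j .$$
Each $M_j$ is conditionally binomial with mean $N2^{j_0-j-2}\ge m2^{-j}/16\ge1/16$. Thus $EM_j^2\le17(EM_j)^2$, and Minkowski's inequality gives $EY^2\le17(EY)^2$. By the Paley–Zygmund inequality, $Y\ge\tilde D^2/32$ with conditional probability at least $1/68$. Choosing the better of the two designs proves (a).

**A common construction.** The following design serves for part (b) and for Theorem 3(c). Index the rows by $0,\dots,m+1$, put $\omega=\sqrt{1-\theta^2}$, and take the columns
$$z_i=\omega e_i+\theta e_0\quad(1\le i\le m),\qquad z_*=\kappa e_0+\sqrt{1-\kappa^2}\,e_{m+1}.$$
They are linearly independent, so the path is unique and continuous. Let $r$ be the residual in row $0$, and put $\ell_\pm=(\lambda\mp\theta r)/\omega$. The KKT conditions read
$$\omega b_i=(\varepsilon_i-\ell_+)_+-(-\varepsilon_i-\ell_-)_+,\qquad b_*=\operatorname{soft}\Big(z_*^T\varepsilon-\kappa\theta\sum_{i=1}^mb_i,\ \lambda\Big), \tag{10}$$
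where $\operatorname{soft}(x,\lambda)=\operatorname{sgn}(x)(|x|-\lambda)_+$.

Suppose $\varepsilon_i\ge-B$ and fix $q>0$. Define
$$N=\#\{1\le i\le m:\varepsilon_i>q\},\qquad S=\sum_{i=1}^m(\varepsilon_i-q)_+,\qquad W=\theta S/\omega .$$
Both $\ell_\pm$ tend to infinity with $\lambda$, and their sum tends to zero as $\lambda\downarrow0$. So there is a largest $\lambda_1>0$ at which $\ell_+=q$ or $\ell_-=B$.

For $\lambda\ge\lambda_1$, (10) gives $0\le\omega b_i\le(\varepsilon_i-q)_+$. Hence $\lambda_1$ is admissible when $N<k$. If also $\ell_->B$ at $\lambda_1$, then $\ell_+=q$ there, and
$$T_\infty\ge|b_*|\ge\kappa W-z_*^T\varepsilon-\lambda_1. \tag{11}$$

**Part (b).** Take $\kappa=1$ and delete row $m+1$. Put $\theta=\eta/\sqrt k$, $m=2^jk$ and $q=q_j$. The Gram matrix of any $2k$ columns is within $2\eta^2+\sqrt2\eta\le2\eta$ of the identity in operator norm.

The KKT condition for $z_*$ gives $|r|\le\lambda$. At $\lambda_1$ we therefore have $\ell_-\ge q(1-\theta)/(1+\theta)>B$. So $\ell_+=q$ there, and $\lambda_1\le q/(1-\theta)\le2q$.

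The numbers of $V_1,\dots,V_m$ above $v_j$ and above $v_{j+1}$ are binomial with means $k/2$ and $k/4$. By Chebyshev's inequality, $N<k$ and $S\ge k(q_{j+1}-q_j)/8$ except with probability $18/k$. Also $\varepsilon_0\le q$ except with probability $2^{-j-1}$. Substituting in (11) completes the proof. ∎

### A.4 Proofs of the corollaries

For the law (3), take $B=E\xi<1/10$. Choose $j=4^l$ with $l\ge2$ and $2^j\ge k$. Then $q_j=\sqrt j/2-B$ and $q_{j+1}-q_j=\sqrt j/2$. With probability at least $1-19/k$, Theorem 2(b) gives
$$T_\infty\ge(\eta\sqrt k/8-3)\sqrt j/2\ge\eta\sqrt{kj}/32 .$$
Since $\log p\le2j$, Corollary 1 follows.

For Corollary 2, note that $D_{n,k}\le\sqrt{2k}\sup_jd_j$. Theorem 1 with $\phi=\sqrt{2k}$ shows that statement 1 implies statement 2, which contains statement 3. For $k=1$ we have $T_2=T_\infty$ and $D_{n,1}=\max_{2^j\le n}d_j$. So statement 3 implies statement 1 by Theorem 2(a). ∎

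### A.5 Proof of Theorem 3

**Part (a).** We use an exchangeable pair, as in Stein's method. Scale so that $M=1$. Then $\operatorname{var}R_\lambda(\varepsilon)\le4C_0$, by the first argument of Appendix B with no clipping and $\Delta\le2$.

Let $K\ge1$ and $r=7K\sqrt k/c$. If $ER_\lambda<r$ for all $\lambda$, Chebyshev's inequality and monotonicity finish the proof. Otherwise fix $\lambda$ with $ER_\lambda=r$. Let $G$ be the event that a $k$-sparse minimizer exists and $r/2\le R\le2r$, where $R=R_\lambda(\varepsilon)$. We show that $P(G)^2\le66/K$.

Obtain $\varepsilon'$ by resampling each coordinate independently with probability $\gamma=K/(r+\lambda)^2$, and put $\delta=\varepsilon-\varepsilon'$. Given the resampled set and the retained values, $\varepsilon$ and $\varepsilon'$ are i.i.d. By Jensen's inequality, both lie in $G$ with probability at least $P(G)^2$. Given $\varepsilon$, the $\delta_i$ are independent with means $\gamma\varepsilon_i$ and variances at most $2\gamma$.

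On $G$, with support $A$ and fit $u$, the KKT conditions give
$$u^T\varepsilon=R^2+\lambda\|b\|_1\ge R(R+\lambda),\qquad\|Z_A^T\varepsilon\|\le\sqrt k(R+\lambda).$$
By Chebyshev's inequality, $u^T\delta\ge\gamma R(R+\lambda)/2\ge\gamma r^2/8$ except with conditional probability $32/K$. Also $E[\|Z_A^T\delta\|^2\mid\varepsilon]\le6K\gamma k$, so $\|Z_A^T\delta\|^2\le6K^2\gamma k$ except with conditional probability $1/K$. The same statements hold for $\varepsilon'$ with $-\delta$.

If $P(G)^2>66/K$, some pair in $G$ satisfies all four statements. For this pair, $U=(u-u')^T\delta\ge\gamma r^2/4$. But (5) gives
$$c^2\|b-b'\|^2\le U\le\|b-b'\|\,\|Z_{A\cup A'}^T\delta\|,$$
so $U\le12K^2\gamma k/c^2$. This contradicts the choice of $r$.

For large $K$, with probability at least $1-\alpha$ we thus have $R_\lambda\le2r$ and no $k$-sparse minimizer at $\lambda$. Then $T_2\le2r/c$.

**Part (b).** A log-concave law on the line satisfies $\operatorname{var}g\le12\sigma^2E(g')^2$ (Bobkov, 1999). By tensorization, $\operatorname{var}g(\varepsilon)\le12\sigma^2E\|\nabla g(\varepsilon)\|^2$ for every Lipschitz $g$.

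Fix $\lambda$, and let $G$ be the set of responses $x$ that have a $k$-sparse minimizer $b(x)$. By (5), $b$ is $c^{-1}$-Lipschitz on $G$. We use McShane's extension formula with the constant doubled, which preserves sparsity. For $1\le j\le p$ and $s=\pm1$, put
$$\psi_{j,s}(x)=\sup_{x'\in G}\big(s\,b_j(x')-2\|x-x'\|/c\big)_+ .$$
This function is $(2/c)$-Lipschitz and equals $(s\,b_j)_+$ on $G$.

At most $k$ of these functions are positive at any $x$. To see this, choose for each positive one a point $x_{j,s}\in G$ with $s\,b_j(x_{j,s})>2\|x-x_{j,s}\|/c$. Let $x^*$ be the chosen point nearest to $x$. Then $\|x^*-x_{j,s}\|\le2\|x-x_{j,s}\|$, so $s\,b_j(x^*)>0$ for all these pairs. There can be at most $k$ of them.

Since $\nabla\psi_{j,s}=0$ almost everywhere on $\{\psi_{j,s}=0\}$, we obtain $\sum_{j,s}\operatorname{var}\psi_{j,s}(\varepsilon)\le48\sigma^2k/c^2$. Thus (i) of Lemma 2 holds with $\rho=C\sigma\sqrt k$ and center $(E\psi_{j,1}-E\psi_{j,-1})_{j\le p}$. Condition (ii) holds with $m(\lambda)=ER_\lambda(\varepsilon)$ and $h=C\sigma$. The lemma proves (b).

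**Part (c).** Use the construction of Section A.3 with $B=1$ and
$$\kappa=1/\sqrt2,\qquad\theta=\phi/(100\sqrt k),\qquad q=3+4\theta^2k,\qquad m=\lfloor ke^{q+1}/2\rfloor .$$
Rows $1,\dots,m+1$ form a diagonal matrix with entries in $[1/\sqrt2,1]$. Any $2k$ entries of row $0$ have squared norm at most $2k\theta^2+1/2$. Condition 1 follows.

Both $N$ and $S$ have means in $[k/2-1,k/2]$ and variances at most $k$. With probability tending to one, uniformly in $\phi$,
$$N<k,\qquad k/4\le S\le k,\qquad F:=|\varepsilon_0|+|\varepsilon_{m+1}|\le k^{1/4}.$$
Work on this event at $\lambda_1$, and put $w=\varepsilon_0-\theta\sum_ib_i$. By (10), the residual in row $0$ is $r=w-t(w+\varepsilon_{m+1})/2$ for some $t\in[0,1]$. Hence $|r|\le W+F$.

We have $\omega\ge0.99$ and $2\theta F\le\theta^2k+1$. Therefore
$$\omega\ell_-=\omega\ell_++2\theta r\ge\omega q-2\theta(W+F)>1 .$$
So (11) applies, and $\lambda_1=\omega q+\theta r\le3q/2$. Since $\theta\le1/100$ and $\theta k\ge\sqrt k/50$, for large $k$ we get
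$$T_\infty\ge\frac{\theta k}{4\sqrt2}-k^{1/4}-\frac92-6\theta^2k\ge\frac{\theta k}{10}=\frac{\phi\sqrt k}{1000}. \qquad∎$$

## B Technical details for Lemma 1

Part (a) is a quantitative form of the result of Bobkov and Götze (1999), and we include a proof for completeness. Both parts use the Hardy inequality
$$\sum_{j\ge0}2^{-j}\Big(\sum_{l=0}^js_l\Big)^2\le12\sum_{l\ge0}2^{-l}s_l^2. \tag{12}$$
It follows by applying the Cauchy–Schwarz inequality with weights $2^{l/2}$ and summing two geometric series.

Let $J=\lfloor\log_2(n/k)\rfloor$. Let $\bar Q$ be $Q$ clipped to $[q_{-J-1},q_{J+1}]$, and put $\bar\varepsilon_i=\bar Q(V_i)$. Taking $m=2^jk$ in (2) shows that $\Delta:=\max_{j\le J}d_j\le D_{n,k}/\sqrt k$.

**Part (a).** Let $I_j=(v_j,v_{j+1}]$ for $j\in\mathbb Z$. Neighboring intervals have lengths within a factor of two, and $\bar Q(v_{j+1})-\bar Q(v_j)\le\Delta$.

For a smooth convex $g$ on the line, put $a_j=\inf_{I_j}|g'\circ\bar Q|$. Since $g'$ is monotone, $|g'|\le s_j:=\max(a_{j-1},a_{j+1})$ on $[\bar Q(v_j),\bar Q(v_{j+1})]$. For $V\in I_j$ with $j\ge0$,
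$$|g(\bar Q(V))-g(q_0)|\le\Delta\sum_{l=0}^js_l,$$
and the corresponding bound holds for $j<0$. By (12),
$$\operatorname{var}g(\bar\varepsilon_1)\le C_0\Delta^2\sum_j|I_j|a_j^2\le C_0\Delta^2E\,g'(\bar\varepsilon_1)^2 .$$
The Efron–Stein inequality then gives $\operatorname{var}g(\bar\varepsilon)\le C_0\Delta^2E\|\nabla g(\bar\varepsilon)\|^2$ for smooth convex $g$ on $\mathbb R^n$. Smoothing by convolution extends the conclusion to convex Lipschitz functions.

**Part (b).** Let $J'=\lfloor\log_2n'\rfloor$. All $V_i$ lie in $[v_{-J'-1},v_{J'+1}]$ except with probability at most $n/n'$. If $V_i\in I_j\cup I_{-j-1}$ with $j\ge0$, then $|\zeta_i|\le\sum_{J<l\le j}d_l$. By (12), the expectation of $\|\zeta\|^2$ restricted to this event is at most
$$6\sum_{J<l\le J'}n2^{-l}d_l^2 .$$

Terms with $n'2^{-l}\le k$ contribute at most $D_{n',k}^2$ to the sum, by taking $m=n'$ in (2). The other terms satisfy $kd_l^2\le D_{n',k}^2$, and their weights $n2^{-l}$ total at most $2k$. The expectation is therefore at most $18D_{n',k}^2$, and Markov's inequality completes the proof. ∎

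## References

Bellec, P. C. (2025). The Lasso error is bounded iff its active set size is bounded away from $n$ in the proportional regime. arXiv:2501.02601.

Bellec, P. C. and Tsybakov, A. B. (2017). Bounds on the prediction error of penalized least squares estimators with convex penalty. In *Modern Problems of Stochastic Analysis and Statistics*. Springer.

Bickel, P., Ritov, Y. and Tsybakov, A. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* **37**, 1705–32.

Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* **27**, 1903–21.

Bobkov, S. G. and Götze, F. (1999). Discrete isoperimetric and Poincaré-type inequalities. *Probab. Theory Relat. Fields* **114**, 245–77.

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* **42**, 2340–81.

Chen, Z., Li, J., Tian, K. and Zhu, Y. (2026). Separating oblivious and adaptive models of variable selection. arXiv:2602.16568.

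Fan, Y. and Lv, J. (2013). Asymptotic equivalence of regularization methods in thresholded parameter space. *J. Am. Statist. Assoc.* **108**, 1044–61.

Fu, L. and Fan, Y. (2014). Stable adaptive model selection. Manuscript, University of Southern California.

Lounici, K. (2008). Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators. *Electron. J. Stat.* **2**, 90–102.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. R. Statist. Soc.* B **58**, 267–88.

Tibshirani, R. J. and Taylor, J. (2012). Degrees of freedom in lasso problems. *Ann. Statist.* **40**, 1198–232.

van de Geer, S., Bühlmann, P. and Zhou, S. (2011). The adaptive and the thresholded Lasso for potentially misspecified models (and a lower bound for the Lasso). *Electron. J. Stat.* **5**, 688–749.

Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *J. Mach. Learn. Res.* **7**, 2541–63.

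Zou, H., Hastie, T. and Tibshirani, R. (2007). On the "degrees of freedom" of the lasso. *Ann. Statist.* **35**, 2173–92.
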